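# Estimating Standardized Seroprevalence Without Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Seroprevalence estimates from convenience samples are commonly standardized to a census over covariate strata. However, fine stratification leaves strata empty, and an empty stratum may have been missed by chance or may be unreachable. In this paper, a confidence interval is constructed that has finite-sample coverage under assay error with no regression model and no restriction on the sampling probabilities, some of which may be zero. The interval is shown to be optimal at every sampling design. Up to constant factors in length and sample size, no valid interval has smaller worst-case length, even if it is given the sampling rates up to their order. The optimal length is determined by the number of strata that could be unreachable without the sample counts revealing it. The interval can have root-$n$ length when most strata are empty. In a range of sparse designs, it also attains the exact error exponent of the best estimator that is given a positivity bound.

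## 1 Introduction

Antibody surveys are often based on residual sera or clinic visitors, so their results must be corrected for both selection and assay error. Rosin et al. (2021) combine direct standardization with the correction of Rogan and Gladen (1978), assuming that persons in the same stratum are equally likely to be sampled. This assumption becomes more credible as covariates are added.

Unfortunately, adding covariates also empties strata. Such nonpositivity is *random* if an empty stratum could have been sampled and *structural* if it could not (Westreich and Cole, 2010). Rosin et al. discuss three responses: restricting the target population, fitting a regression model, and collapsing strata. The first changes the estimand, and the others require assumptions about the strata that were not seen. A fourth response is to let each empty stratum have any prevalence between 0 and 1 (Manski, 1989). This is safe, but the resulting interval is at least as wide as the population share of the empty strata. Intervals designed for small counts and imperfect assays (DiCiccio et al., 2022; Bayer et al., 2023) do not address this difficulty.

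The following example suggests that the worst-case interval is wasteful. Suppose there are many equally large strata, each contributing one person on average. Then 37% of the strata are empty. But the numbers of strata seen once and twice indicate, through the inequality of Chao (1984), that about 37% would be empty by chance alone. Little room remains for unreachable strata, so the sample carries its own evidence of positivity. The question is how much such evidence is worth at a general design.

Several lines of work bear on this question. The closest is that of Lee and Weidner (2021), who improve on Manski's bounds without positivity by pooling a limited number of observations with the same covariates. Their bounds use a reference propensity score, are optimal within their class when that score is correct, and give asymptotically valid intervals. Greenshtein and Ritov (2022) model empty strata by a Poisson mixture, prove consistency of maximum likelihood, and sketch a related interval. Building on Wu and Yang (2019), Ma et al. (2022) obtain minimax point estimators when a lower bound on the sampling probabilities is known; see also Zeng et al. (2024). None of these papers determines the shortest valid interval at a given design when positivity is not assumed.

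In this paper, that length is determined, and a single interval is shown to attain it at all designs. The construction applies the moment bounds of species sampling (Harris, 1959; Chao, 1984; Mao and Lindsay, 2007) separately to positive and negative test results. It optimizes over mixing measures that fit the data, as in Ignatiadis and Wager (2022). The main result is the matching lower bound, which holds for each fixed vector of sampling rates. Such adaptation is usually impossible for confidence intervals (Low, 1997), although it is known to occur under shape constraints (Cai et al., 2013).

The article is organized as follows. Section 2 defines the interval, and Section 3 establishes its optimality. Section 4 evaluates its length for two families of designs. Section 5 discusses limitations. Proofs are in the Appendices.

## 2 Seroprevalence intervals under nonpositivity

### 2.1 Problem setup

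Let the target population consist of $k$ strata with known proportions $\gamma_j>0$ and unknown seroprevalences $\pi_j\in[0,1]$. The goal is inference about $\pi=\sum_j\gamma_j\pi_j$. The assay has unknown sensitivity $\sigma_e$ and specificity $\sigma_p$, with $J=\sigma_e+\sigma_p-1>0$. These are estimated from independent binomial validation samples of sizes $n_1,n_2\ge1$. A person in stratum $j$ tests positive with probability $\rho_j=\pi_j\sigma_e+(1-\pi_j)(1-\sigma_p)$, and $\rho=\sum_j\gamma_j\rho_j$.

Independently across strata, the main study includes $N_j\sim\mathrm{Poisson}(\lambda_j)$ persons, of whom $\mathrm{Binomial}(N_j,\rho_j)$ test positive. The unknown vector $\lambda\in[0,\infty)^k$ is called the *design*, and $n=\sum_j\lambda_j$. Conditional on $\sum_jN_j$, this is the multinomial model of Rosin et al.

Fix $0<\alpha\le0.1$. An interval is *honest* if it covers $\pi$ with probability at least $1-\alpha$ for all $\lambda$, all $\pi_1,\dots,\pi_k$, and all $\sigma_e,\sigma_p$ with $J>0$. Designs with structural zeros are included.

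Partition the strata into $B$ *size classes* such that, in class $b$, the smallest proportion $g_b$ and the largest proportion $h_b$ satisfy $h_b\le2g_b$. This is possible with $B\le1+\log_2(\gamma_{\max}/\gamma_{\min})$. For $j$ in class $b$, let $t_j=g_b/\gamma_j$ and $x_j=t_j\lambda_j$. For a finite nonnegative measure $\mu$ on $[0,\infty)$ and $r=0,1,\dots$, define

$$f_r(x)=\frac{e^{-x}x^r}{r!},\qquad m_r(\mu)=\int f_r\,d\mu,\qquad \ell_r=\log\frac{16B(r+1)(r+2)}{\alpha}.$$

### 2.2 Interval and statistical properties

Let $\bar X_j^1$ and $\bar X_j^0$ be the proportions of positive and negative tests in stratum $j$, both set to zero if $N_j=0$. Let $q_{jr}$ be the probability that a $\mathrm{Binomial}(N_j,t_j)$ variable equals $r$, so that $\mathbb E q_{jr}=f_r(x_j)$. For equally large strata, $q_{jr}$ is the indicator that $N_j=r$. For $y\in\{0,1\}$ and $r\ge1$, put

$$T^y_{br}=\sum_{j\in b}\frac{\gamma_j}{h_b}\,q_{jr}\bar X_j^y .$$

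The least weight that result $y$ can have among the unseen strata of class $b$ is estimated by

$$A_b^y=\inf\Big\{m_0(\mu):\ \big|\sqrt{m_r(\mu)}-\sqrt{T^y_{br}}\big|\le\sqrt{\ell_r}\ \text{ for all } r\ge1\Big\},\tag{1}$$

with $A_b^y=0$ if no $\mu$ is feasible. Let $\hat U_b^y=(\sqrt{A_b^y}-\sqrt{\ell_0})_+^2$ and

$$\underline\rho^{\,y}=\sum_j\gamma_j(1-q_{j0})\bar X^y_j-c_\alpha\hat v+\sum_bh_b\hat U_b^y,\qquad \hat v^2=\sum_{j:N_j\ge1}\frac{\gamma_j^2(1-q_{j0})^2}{N_j},$$

where $c_\alpha^2=\tfrac12\log(8/\alpha)$. The interval for $\rho$ is $[\underline\rho^{\,1},1-\underline\rho^{\,0}]$.

Finally, let $I$ consist of all $p\in[0,1]$ such that $p\sigma_e'+(1-p)(1-\sigma_p')$ lies in this interval for some $\sigma_e'$ and $\sigma_p'$ in their Clopper–Pearson intervals of level $1-\alpha/4$. Since this amounts to two linear inequalities in $p$, the set $I$ is an interval. Its length is denoted by $|I|$.

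**Theorem 1.** *The interval $I$ is honest.*

Problem (1) is a linear program in $\mu$. Dropping constraints can only decrease $A_b^y$, so it preserves coverage. Retaining only $r=1,2$ gives a confidence version of Chao's inequality $m_0\ge m_1^2/(2m_2)$. Dropping all constraints gives a worst-case interval of Manski's type, which always contains $I$.

If the main study has a fixed size $n_3$, draw $N^*\sim\mathrm{Poisson}(n)$ with $n$ slightly below $n_3$. Use $N^*$ randomly chosen observations, or report $[0,1]$ if $N^*>n_3$. Coverage is preserved, and the upper bounds below hold outside the event $N^*>n_3$.

## 3 Optimal interval length

### 3.1 Problem setup

The worst-case length over all designs is uninformative, since every $\lambda_j$ may be zero. Intervals are therefore compared one design at a time. A *rearrangement* of $\lambda$ permutes the sampling rates $\lambda_j/\gamma_j$, or equivalently the $x_j$, within size classes. The competitor is any honest interval. It may be built for the design at hand, but must perform well for each rearrangement. This is the type of comparison used in instance-optimal learning (Valiant and Valiant, 2016).

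Let $G_b=\sum_{j\in b}\delta_{x_j}$, where $\delta_x$ is a unit mass at $x$. Then $m_r(G_b)$ is the expected number of strata with count $r$ when the rates are $x_j$. Define

$$\omega_b=\sup\Big\{\mu(\{0\}):\ \big|\sqrt{m_r(\mu)}-\sqrt{m_r(G_b)}\big|\le3\sqrt{\ell_r}\ \text{ for all }r\ge0\Big\}.\tag{2}$$

Informally, $\omega_b$ is the largest number of structural zeros in a design whose count frequencies resemble those of $\lambda$. Let

$$V^2=\sum_b\sum_{j\in b}\frac{h_b^2}{1+x_j},\qquad R(\lambda)=n_1^{-1/2}+n_2^{-1/2}+V+\sum_{b:\ \omega_b>K}h_b\,\omega_b ,$$

where $K$ is a constant depending only on $\alpha$ and $B$, given in Appendix B. The first three terms represent sampling error in the three studies. The last is the cost of not assuming positivity. Note that $R(\lambda)$ is unchanged by rearrangement.

### 3.2 Upper and lower bounds

**Theorem 2.** *Let $\sigma_e,\sigma_p\in(0,1)$ with $J>0$. There are positive constants $c$ and $C$, depending only on $\alpha,B,\sigma_e,\sigma_p$, such that the following hold for all $k$, $\gamma$, $\lambda$, $n_1$ and $n_2$.*

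*(a) At every rearrangement of $\lambda$ and for all $\pi_1,\dots,\pi_k$,*
$$P\{|I|\le CR(\lambda)\}\ge1-2\alpha .$$

*(b) For every honest interval $I'$ there is a rearrangement $\lambda'$ of $\lambda$ such that, at the design $\lambda'/6$ with all $\pi_j=1/2$,*
$$P\{|I'|\ge cR(\lambda)\}\ge1-5\alpha .$$

*As a function of $B$, the ratio $C/c$ is $O\{(B\log 2B)^{3/2}\}$.*

Thus, with six times the main study sample, $I$ matches any honest interval up to a constant factor. No regularity is required of the design, and the constants do not grow with $n$ or $k$. If the strata are equally large and $I'$ ignores their labels, part (b) holds at $\lambda/6$ itself. The proof also shows that the last term of $R(\lambda)$ is unavoidable at any common value of the $\pi_j$, including zero.

The lower bound has two steps. First, it is shown that resampling a fraction of the rates of a fixed design is nearly undetectable, provided a stratum is resampled with a probability that decays exponentially in its rate. Second, the resampled rates are replaced by draws from a measure that nearly attains (2). The same exponential weight makes the discrepancies allowed in (2) summable over $r$, which is why no logarithmic factor in $k$ or $n$ is lost.

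## 4 Applications

### 4.1 Collapsible strata

Collapsing strata is justified when the merged strata share a sampling rate. With sparse counts, however, the correct groups cannot be recovered. The next result shows that they need not be.

Let $w_j=\lambda_j/(n\gamma_j)$, suppose $w_j\in[1/\kappa,\kappa]$ for all $j$, and for $M\ge1$ put

$$\beta_M=\min_{v_1,\dots,v_M\in[1/\kappa,\kappa]}\ \sum_j\gamma_j\prod_{i=1}^M(1-w_j/v_i)^2 .$$

Then $\beta_M=0$ if the $w_j$ take at most $M$ values, and always $\beta_M\le(1-\kappa^{-2})^{2M}$.

**Theorem 3.** *(a) With probability at least $1-2\alpha$,*
$$|I|\le\frac{4\beta_M}{J}+C\Big[n_1^{-1/2}+n_2^{-1/2}+n^{-1/2}\{1+(n\gamma_{\min})^{1/2-M}\}\Big],$$
*where $C$ depends only on $\alpha,B,J,M,\kappa$.*

*(b) Suppose $\gamma_j=1/k$ and the empirical distribution of the $w_j$ is a fixed distribution $H$ with exactly $M$ atoms, all positive. Let $\sigma_e,\sigma_p\in(0,1)$ and all $\pi_j=1/2$. For large $k$, every honest interval has, at some rearrangement and with probability at least $1-5\alpha$, length at least*
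$$c\min\{1,\ n^{-1/2}+k^{M-1/2}n^{-M}\},$$
*where $c>0$ depends only on $\alpha,H,\sigma_e,\sigma_p$.*

For $M$ groups of equally large strata, the main study therefore contributes root-$n$ length whenever $n/k$ is bounded below. This holds even if 99% of the strata are empty. The contribution tends to zero exactly when $n/k^{1-1/(2M)}\to\infty$. Without any grouping, it tends to zero for bounded $w_j$ whenever $n=k^{1-o(1)}$. The interval uses neither $M$ nor $\kappa$.

### 4.2 Designs satisfying positivity

Let $\gamma_j=1/k$, $B=1$ and $L=\log k\ge2$. Suppose every stratum is sampled at a rate of at least $x_0=\varepsilon n/k$, where $0<\varepsilon\le1$. The expected share of empty strata can then be as large as $e^{-x_0}$.

**Theorem 4.** *(a) If $\min_j\lambda_j\ge x_0$ and $x_0\le L/8$, then with probability at least $1-2\alpha$,*
$$|I|\le C\Big[n_1^{-1/2}+n_2^{-1/2}+L^2\exp\{-2\sqrt{x_0(L-4x_0)}\}\Big],$$
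*where $C$ depends only on $\alpha$ and $J$.*

*(b) Let $k\to\infty$ with $\varepsilon$ fixed and $(\log L)^2/L\ll x_0\ll L$. Consider any estimator of $\pi$, possibly using $\varepsilon,n,\sigma_e,\sigma_p$. For some $\pi_1,\dots,\pi_k$ and some design with $\min_j\lambda_j\ge x_0$ and $\sum_j\lambda_j=\{1+o(1)\}n$, its error is at least*
$$\exp\{-(2+o(1))\sqrt{x_0L}\}$$
*with probability at least $1/2-o(1)$.*

In the range of (b), the last term in (a) is $\exp\{-(2+o(1))\sqrt{x_0L}\}$. Ma et al. (2022) obtained a rate of this form for point estimation with a known positivity bound, up to the constant in the exponent. Theorem 4 shows that the same constant, 2, governs both that problem and honest inference with no such bound. At $x_0=L/8$, the last term in (a) is $L^2k^{-1/2}$, whereas the share of empty strata can be $k^{-1/8}$.

## 5 Discussion

Inference about standardized seroprevalence was examined without a positivity assumption. The cost of dropping that assumption is the population share that could be unreachable without detection. This share can be far smaller than the share of empty strata, and one interval attains the corresponding length at every design.

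The results have several limitations. Equal sampling probabilities within strata and representative validation samples are still assumed. Optimality holds design by design, but in the worst case over prevalences; at very low prevalence the sampling error terms could be reduced. The constants were chosen to simplify the proofs, and numerical performance was not studied. Whether the factor 6 in Theorem 2 can be replaced by a factor near 1 remains open.

## Appendix A. Proofs for Section 2

Let $S$ be a sum of independent $[0,1]$-valued variables with $\mathbb ES=m$. Chernoff's bound and the inequality $s\log(s/m)-s+m\ge(\sqrt s-\sqrt m)^2$ give

$$P(|\sqrt S-\sqrt m|>\sqrt\ell)\le2e^{-\ell}.\tag{A.1}$$

Write $\rho_j^1=\rho_j$ and $\rho_j^0=1-\rho_j$, and define

$$G_b^y=\sum_{j\in b}\frac{\gamma_j}{h_b}\rho_j^y\,\delta_{x_j},\qquad U_b^y=\sum_{j\in b}\frac{\gamma_j}{h_b}\rho_j^y\,q_{j0}.$$

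For $r\ge1$, $q_{jr}$ vanishes when $N_j=0$, so $\mathbb ET_{br}^y=m_r(G_b^y)$. Also $\mathbb EU_b^y=m_0(G_b^y)$. Let $\mathcal E$ be the event on which:

1. for all $b$, $y$ and $r\ge1$, $\big|\sqrt{T^y_{br}}-\sqrt{m_r(G^y_b)}\big|\le\sqrt{\ell_r}$ and $\big|\sqrt{U_b^y}-\sqrt{m_0(G_b^y)}\big|\le\sqrt{\ell_0}$;
2. $|\sum_j\gamma_j(1-q_{j0})(\bar X_j^1-\rho_j)|\le c_\alpha\hat v$;
3. both Clopper–Pearson intervals cover.

By (A.1), condition 1 fails with probability at most $4B\sum_re^{-\ell_r}=\alpha/4$. By Hoeffding's inequality given the counts, condition 2 fails with probability at most $\alpha/4$. Condition 3 fails with probability at most $\alpha/2$. Hence $P(\mathcal E)\ge1-\alpha$.

On $\mathcal E$, the measure $G_b^y$ is feasible in (1). Thus $A_b^y\le m_0(G_b^y)$ and $\hat U_b^y\le U_b^y$. Since

$$\sum_j\gamma_j\rho_j^y=\sum_j\gamma_j(1-q_{j0})\rho_j^y+\sum_bh_bU_b^y ,$$

it follows that $\underline\rho^{\,1}\le\rho\le1-\underline\rho^{\,0}$. Therefore $\pi\in I$, which proves Theorem 1. ∎

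## Appendix B. Proofs for Section 3

Set

$$\Lambda=\sum_{r\ge0}3^{-r}\ell_r,\qquad \theta=\frac{\alpha^2}{1152\Lambda},\qquad K=\frac{128}{\alpha\theta}.$$

For fixed $\alpha$, both $\Lambda$ and $K$ are $O(\log2B)$.

### B.1 Proof of the upper bound

Let $W_b=U_b^0+U_b^1$ and $D_b=W_b-\hat U_b^0-\hat U_b^1$. The interval for $\rho$ has length $2c_\alpha\hat v+\sum_bh_bD_b$.

First, on $\mathcal E$,

$$0\le D_b\le\min(W_b,\omega_b).\tag{B.1}$$

Only $D_b\le\omega_b$ requires proof. The Euclidean triangle inequality gives, for nonnegative numbers,

$$\Big\{\big(\textstyle\sum_ia_i\big)^{1/2}-\big(\sum_ia_i'\big)^{1/2}\Big\}^2\le\sum_i\big(\sqrt{a_i}-\sqrt{a_i'}\big)^2.\tag{B.2}$$

Choose $\mu^y$ feasible in (1) with $\sqrt{m_0(\mu^y)}\le\sqrt{A_b^y}+0.1\sqrt{\ell_0}$. Put $\mu=\mu^0+\mu^1+D_b\delta_0$ and $\tilde G=G_b^0+G_b^1$.

For $r\ge1$, (B.2) yields $|\sqrt{m_r(\mu)}-\sqrt{m_r(\tilde G)}|\le2\sqrt{2\ell_r}$. For $r=0$, it yields

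$$\big|\sqrt{m_0(\mu)}-\sqrt{W_b}\big|\le1.1\sqrt{2\ell_0},\qquad \big|\sqrt{W_b}-\sqrt{m_0(\tilde G)}\big|\le\sqrt{2\ell_0}.$$

Note that $2.1\sqrt2<3$ and that $G_b-\tilde G$ is nonnegative. By (B.2) again, $\mu+(G_b-\tilde G)$ is feasible in (2). It has mass at least $D_b$ at zero, proving (B.1).

Second, let $p\in I$, with associated $\sigma_e',\sigma_p'$ and $\rho'=p\sigma_e'+(1-p)(1-\sigma_p')$. Then

$$J(p-\pi)=(\rho'-\rho)-p(\sigma_e'-\sigma_e)+(1-p)(\sigma_p'-\sigma_p).$$

By Hoeffding's inequality, the Clopper–Pearson intervals have lengths at most $2c_\alpha n_1^{-1/2}$ and $2c_\alpha n_2^{-1/2}$. Hence, on $\mathcal E$,

$$|I|\le\frac2J\Big\{2c_\alpha(\hat v+n_1^{-1/2}+n_2^{-1/2})+\sum_bh_bD_b\Big\}.\tag{B.3}$$

Third, $\mathbb E(1+N_j)^{-1}\le2/(1+\lambda_j)$ implies $\mathbb E\hat v^2\le4V^2$. Also $e^{-x}\le1/(1+x)$ implies $\mathbb E\sum_bh_b^2W_b\le V^2$. By Markov's inequality and Cauchy–Schwarz, with probability at least $1-\alpha$,

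$$\hat v\le V\sqrt{5/\alpha},\qquad \sum_bh_b\min(W_b,a)\le V\sqrt{5aB/\alpha}\quad\text{for all }a>0.\tag{B.4}$$

Combining (B.1), (B.3) and (B.4) with $a=K$ proves Theorem 2(a), with $C=O\{(B\log2B)^{1/2}\}$. ∎

### B.2 Partial resampling of a fixed design

The following lemma is in the spirit of the comparisons of permutation mixtures in Han and Niles-Weed (2024). Its proof uses smoothing by convolution, as in Roos (2010).

**Lemma.** *Given finitely many $x_j\ge0$ and $0<\theta\le1/2$, let $P_j=\mathrm{Poisson}(x_j/3)$, $p_j=\theta e^{-2x_j/3}$, $p=\sum_jp_j$ and $\bar P=\sum_jp_jP_j/p$. Draw independent counts either from the laws $P_j$ or from the laws $(1-p_j)P_j+p_j\bar P$, and list them in uniformly random order. The two lists are within total variation distance $144\theta$.*

*Proof.* Assume some $x_j>0$, as otherwise the laws coincide. Identify a count $r\ge1$ with the unit vector $e_r$, and the count 0 with the zero vector. The sum of these vectors is sufficient for the list, so it is enough to compare convolutions.

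For $s\in[0,1]$, let $P_j^s=(1-sp_j)P_j+sp_j\bar P$. Let $\Pi^s$ be the convolution of all the $P_i^s$, and let $\Pi^s_{jl}$ be the convolution omitting $j$ and $l$. Writing $\bar P-P_j=\sum_lp_l(P_l-P_j)/p$ and symmetrizing in $(j,l)$ gives

$$\frac{d\Pi^s}{ds}=\frac1{2p}\sum_{j\ne l}p_jp_l\,(P_l-P_j)*(P_l^s-P_j^s)*\Pi_{jl}^s.\tag{B.5}$$

Let $d_r=\delta_{e_r}-\delta_0$ and $v_r=\sum_iP_i(0)P_i(r)$. Write $\|\cdot\|$ for the $\ell_1$ norm. It is first shown that, for $r,r'\ge1$,

$$\|d_r*d_{r'}*\Pi^s_{jl}\|\le16/\sqrt{v_rv_{r'}}.\tag{B.6}$$

Put $b_{ir}=P_i(0)P_i(r)/2$. Since $P_i^s\ge P_i/2$, the law $P_i^s$ dominates

$$b_{ir}(\delta_0+\delta_{e_r})/2+b_{ir'}(\delta_0+\delta_{e_{r'}})/2,$$

including when $r=r'$. Thus $\Pi^s_{jl}$ is a mixture of translates of the law of $Ze_r+Z'e_{r'}$. Here, given $(N,N')$, the variables $Z\sim\mathrm{Binomial}(N,1/2)$ and $Z'\sim\mathrm{Binomial}(N',1/2)$ are independent. The count $N$ is a sum of independent $\mathrm{Bernoulli}(b_{ir})$ variables over $i\ne j,l$, so $\mathbb EN\ge v_r/2-1$. Consequently

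$$\mathbb E\frac1{N+1}=\int_0^1\prod_{i\ne j,l}(1-b_{ir}u)\,du\le\frac2{1+\mathbb EN}\le\frac4{v_r},$$

and likewise for $N'$. The first difference of the $\mathrm{Binomial}(N,1/2)$ mass function has $\ell_1$ norm equal to twice the modal probability, which is at most $2/\sqrt{N+1}$. Cauchy–Schwarz now gives (B.6).

Next, let $a_j=\sum_{r\ge1}P_j(r)/\sqrt{v_r}$ and $\bar a=\sum_jp_ja_j/p$. Expand both differences in (B.5) in terms of the $d_r$. Then (B.6) and Jensen's inequality give

$$\Big\|\frac{d\Pi^s}{ds}\Big\|\le\frac8p\sum_{j,l}p_jp_l(a_j+a_l)(a_j+a_l+\bar a)\le48\sum_jp_ja_j^2 .$$

Finally, $p_jP_j(r)/P_j(0)=\theta2^{-r}f_r(2x_j/3)\le\theta2^{-r}$, so $\sum_jp_jP_j(r)^2/v_r\le\theta2^{-r}$. By Minkowski's inequality,

$$\sum_jp_ja_j^2\le\theta\Big(\sum_{r\ge1}2^{-r/2}\Big)^2\le6\theta.$$

Thus $\|\Pi^1-\Pi^0\|\le288\theta$, and the total variation distance is half of this norm. ∎

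### B.3 Lower bound from structural zeros

Let all $\pi_j$ be equal, and let the design be $\lambda'/6$, where $\lambda'$ is a uniformly random rearrangement of $\lambda$. Fix a class $b$ with $\omega_b>K$ and drop the subscript $b$. It is shown that every honest $I'$ satisfies

$$P(|I'|\ge\theta h\omega/32)\ge1-5\alpha/2.\tag{B.7}$$

Choose $\mu$ feasible in (2) with $\mu(\{0\})\ge\omega/2$. Let $\varphi(x)=e^{-2x/3}$, $Z_G=\int\varphi\,dG$ and $Z_\mu=\int\varphi\,d\mu$. Define an alternative random design as follows. Independently for each $j$ in the class, with probability $p_j=\theta\varphi(x_j)$, replace $x_j$ by a draw from $\varphi\,d\mu/Z_\mu$. Then rearrange at random and divide the rates by 6, as before.

First, the two designs are nearly indistinguishable. A stratum $j$ assigned the value $x$ has rate $\gamma_jx/(6g)\le x/3$. Its count can therefore be obtained from a $\mathrm{Poisson}(x/3)$ count by thinning with a known probability. Given the counts, the test results have the same law under both designs. So it suffices to compare the randomly ordered lists of $\mathrm{Poisson}(x/3)$ counts.

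The identity $\varphi(x)f_r(x/3)=3^{-r}f_r(x)$ shows that $\bar P(r)=3^{-r}m_r(G)/Z_G$. Similarly, a replaced stratum has count law $Q(r)=3^{-r}m_r(\mu)/Z_\mu$. By (2), the vectors

$$u=\big(\sqrt{3^{-r}m_r(G)}\big)_{r\ge0},\qquad u'=\big(\sqrt{3^{-r}m_r(\mu)}\big)_{r\ge0}$$

satisfy $\|u-u'\|_2^2\le9\Lambda$. Their squared norms are $Z_G$ and $Z_\mu$. Normalizing them gives

$$\sum_r\big\{\sqrt{\bar P(r)}-\sqrt{Q(r)}\big\}^2\le4\|u-u'\|_2^2/\|u\|_2^2\le36\Lambda/Z_G .$$

Squared Hellinger distance is jointly convex and is subadditive over independent coordinates. Since $\sum_jp_j=\theta Z_G$, the products of the laws $(1-p_j)P_j+p_j\bar P$ and $(1-p_j)P_j+p_jQ$ are within total variation distance $6\sqrt{\theta\Lambda}$. By the Lemma, the data under the two designs are within distance

$$144\theta+6\sqrt{\theta\Lambda}\le\alpha/4.$$

Second, the alternative has many structural zeros. Note that $Z_\mu\le2Z_G+18\Lambda$ and $Z_\mu\ge\omega/2\ge36\Lambda$, so $Z_G/Z_\mu\ge1/4$. The number of strata whose value is replaced by zero is a sum of independent Bernoulli variables with mean

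$$\theta Z_G\,\mu(\{0\})/Z_\mu\ge\theta\omega/8\ge16/\alpha.$$

By Chebyshev's inequality, this number is at least $\theta\omega/16$ with probability at least $1-\alpha/4$. These strata then have population share at least $\theta h\omega/32$.

Third, consider any fixed design whose zero-rate strata have population share $\Delta$. Setting their prevalences all to 0, or all to 1, leaves the law of the data unchanged and gives two values of $\pi$ that differ by $\Delta$. An honest interval contains both with probability at least $1-2\alpha$. Applying this conditionally on the alternative design, and subtracting the two errors of $\alpha/4$, proves (B.7).

### B.4 Lower bound from sampling error

Fix a rearrangement $\lambda'$, use the design $\lambda'/6$, and let all $\pi_j=1/2$. Write $x_j$ for the rearranged values. For small $\eta>0$, set

$$\rho_j'=\rho_j+\frac{\eta h_b}{(1+x_j)V},\qquad\sigma_e'=\sigma_e-\frac\eta{\sqrt{n_1}},\qquad\sigma_p'=\sigma_p+\frac\eta{\sqrt{n_2}} .$$

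Each perturbation is at most $\eta$ in size. Hence, for $\eta$ small in terms of $\sigma_e$ and $\sigma_p$, these values correspond to prevalences in $[0,1]$. Since $\lambda_j'/6\le x_j$, the Kullback–Leibler divergence between the two data laws is at most a constant times $\eta^2$. Choose $\eta=\eta(\alpha,\sigma_e,\sigma_p)$ so that their total variation distance is at most $\alpha/2$.

With $\rho'=\sum_j\gamma_j\rho_j'$, the perturbed seroprevalence $\pi'$ satisfies

$$\pi'-\tfrac12=\frac{\rho'-(\sigma_e'+1-\sigma_p')/2}{\sigma_e'+\sigma_p'-1}\ge\frac\eta2\big(V+n_1^{-1/2}+n_2^{-1/2}\big).$$

An honest interval contains both $1/2$ and $\pi'$ with probability at least $1-5\alpha/2$.

Average this bound over rearrangements. If any class has $\omega_b>K$, combine it with (B.7) for the one maximizing $h_b\omega_b$. Then $P\{|I'|\ge cR(\lambda)\}\ge1-5\alpha$ under a random rearrangement, with $1/c=O(B\log2B)$. The same bound must hold for at least one rearrangement, proving Theorem 2(b). ∎

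## Appendix C. Proofs for Section 4

In this appendix $C$ may change from line to line. Suppose $F=\sum_ru_rf_r$ has bounded coefficients, is nonnegative on $[0,\infty)$, and has $F(0)=1$. Every $\mu$ feasible in (2) satisfies $\mu(\{0\})\le\int F\,d\mu$. Hence

$$\omega_b\le\sum_{j\in b}F(x_j)+\sum_r|u_r|\Big\{6\sqrt{\ell_rm_r(G_b)}+9\ell_r\Big\}.\tag{C.1}$$

### C.1 Proof of Theorem 3

(a) Let $z=ng_b$, so that $x_j=zw_j$. With $v_1,\dots,v_M$ attaining $\beta_M$, take

$$F(x)=e^{-x}\prod_{i=1}^M\{1-x/(zv_i)\}^2.$$

After multiplication by $h_b$ and summation over classes, the first term of (C.1) is at most $2\beta_M$.

Here $|u_r|\le Cz^{-r}$ for $r\le2M$, and $u_r=0$ otherwise. If the class has $k_b$ strata, then $m_r(G_b)\le k_b(\kappa z)^re^{-z/\kappa}$ and $h_b\sqrt{k_b}\le2\sqrt{z/n}$. Thus $h_b$ times the second term of (C.1) is at most

$$C\sqrt{z/n}\;e^{-z/(2\kappa)}\sum_{r=0}^{2M}z^{-r/2}+Ch_b\sum_{r=0}^{2M}z^{-r}.$$

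If $z\le1$, this is at most $C(\delta+\delta^2)$, where $\delta=n^{-1/2}z^{1/2-M}$. Because $h_bW_b\le1$, its contribution to $h_bD_b$ is at most $C\delta$.

If $z>1$, it is at most $Cn^{-1/2}+Ch_b$. By (B.1) and (B.4), the terms $Ch_b$ contribute at most $CV$ in total. Since $V^2\le4\kappa/n$, the result follows from (B.3).

(b) By Theorem 2(b), it suffices to bound $R(6\lambda)$ from below. If $n\ge k$, then $V\ge cn^{-1/2}$, which is enough. So suppose $z=6n/k\le6$.

The map from the $M$ masses and $M$ locations of $H$ to its moments of orders $0,\dots,2M-1$ has a nonsingular Jacobian of confluent Vandermonde form. By the inverse function theorem, for each $\delta\le\delta^*(H)$ there is a distribution $H_\delta$ with the same moments and with mass $\delta$ at zero. Its other masses and locations are within $C\delta$ of those of $H$. The moments of order $i\ge2M$ then differ by at most $\delta C^{i+1}$.

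Let $\Delta_r=\int f_r(zw)\,d(H_\delta-H)(w)$. Expanding $e^{-zw}$ gives

$$|\Delta_r|\le\delta\,z^{\max(r,2M)}C^{r+1}/r!.$$

Since $H$ has mean one and bounded support, Jensen's inequality gives $\int f_r(zw)\,dH\ge cz^r/r!$. Therefore

$$\frac{\Delta_r^2}{\int f_r(zw)\,dH}\le C\delta^2z^{2M}\quad\text{uniformly in } r.$$

Take $\delta=\min(\delta^*,c'k^{-1/2}z^{-M})$ with $c'$ small. Then $k$ times the law of $zw$ under $H_\delta$ is feasible in (2). Hence $\omega\ge k\delta$, which exceeds $K$ for large $k$, and $R(6\lambda)\ge\delta$. Since $n^{-1/2}\le k^{M-1/2}n^{-M}$ when $n\le k$, the result follows. ∎

### C.2 Proof of Theorem 4(a)

The function below is an entire analogue of the Chebyshev polynomials of Wu and Yang (2019). Complex-analytic bounds for related Poisson problems appear in Polyanskiy and Wu (2019).

Put $t=1-1/L$, $x_*=tx_0$ and $a^2=4L-16x_*$. Define

$$F_0(z)=\frac{1+\cos(a\sqrt{z-x_*})}{1+\cosh(a\sqrt{x_*})}=\sum_{r\ge0}u_rf_r(z).$$

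This function is entire and is nonnegative on the real line. It equals 1 at zero and is at most $4e^{-a\sqrt{x_*}}$ on $[x_*,\infty)$.

If $v=|\operatorname{Im}\sqrt{z-x_*}|$, then $2v^2\le|z|-\operatorname{Re}z+2x_*$. Hence

$$\operatorname{Re}z-|z|+av\le2x_*+a^2/8=L/2 .$$

Cauchy's estimate for $e^zF_0(z)$ on the circle $|z|=r$, with $r!\le e\sqrt r\,(r/e)^r$, gives

$$|u_r|\le4e\sqrt{r+1}\,\sqrt k\,e^{-a\sqrt{x_*}}.$$

This also holds for $r=0$, because $a\sqrt{x_*}\le L/2$.

Apply (C.1) to $F(x)=e^{-(1-t)x}F_0(tx)$, whose coefficients are $t^ru_r$. Since $m_r(G)\le k$ and $\sum_rt^r\sqrt{r+1}\,\ell_r\le CL^2$, it follows that

$$\omega/k\le CL^2e^{-a\sqrt{x_*}}.$$

Finally, $a\sqrt{x_*}\ge2t\sqrt{x_0(L-4x_0)}\ge2\sqrt{x_0(L-4x_0)}-1/2$, and $V\le k^{-1/2}\le e^{-a\sqrt{x_*}}$. The result follows from (B.1), (B.3) and (B.4). ∎

### C.3 Proof of Theorem 4(b)

Put $\eta=1/L$, $a^2=4(1+\eta)(L+x_0)$ and $y=a/\{4(1+\eta)\}$. For large $k$, $y^2\ge4x_0$. Define the signed measure

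$$\nu=\sum_{i\in\mathbb Z}(-1)^iz_i^{-1}e^{-\eta z_i}\delta_{z_i},\qquad z_i=x_0+(\pi i/a)^2,$$

where in this subsection $\pi i/a$ uses the circle constant. Comparison with a Gaussian integral gives $\int x\,d|\nu|=O(L)$. Hence $|\nu|$ has total mass $O(L/x_0)=O(L^2)$.

First, the quantities $m_r(\nu)$ are bounded. With $z=x_0+\xi^2$, integrate

$$\frac{a\,e^{-\eta z}f_r(z)}{z\sin(a\xi)}$$

in $\xi$ around the strip $|\operatorname{Im}\xi|\le y$. In the strip, $|z|-\operatorname{Re}z\le2y^2$, so

$$|e^{-\eta z}f_r(z)|\le(1+\eta)^{-r}e^{2(1+\eta)y^2}.$$

The integrals over vertical sides midway between zeros of the sine vanish as these sides recede. On the horizontal sides, $|\sin(a\xi)|\ge\sinh(ay)$ and $|z|\ge3|\xi|^2/4$.

The residues at the real poles sum to $m_r(\nu)$. The two points with $z=0$ contribute only when $r=0$. Their residues then sum to $-S$, where

$$S=\frac a{\sqrt{x_0}\,\sinh(a\sqrt{x_0})}\ge e^{-a\sqrt{x_0}}.$$

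Since $2(1+\eta)y^2-ay=-(L+x_0)/2$,

$$|m_r(\nu)-S\,\mathbf 1(r=0)|\le C(1+\eta)^{-r}k^{-1/2}e^{-x_0/2}.\tag{C.2}$$

Second, two priors are defined. Let $\tau=L^{-3}$, and let $E$ be the law of $x_0$ plus an exponential variable with mean $L$. Let $P$ be the probability distribution that equals $2\tau|\nu|+\tau E$ plus a remaining mass at $n/k$. Under both priors, the pairs $(\lambda_j,\pi_j)$ are independent and identically distributed, with $\lambda_j\sim P$ and $\pi_j\in\{0,1\}$.

- Under the first prior, each value of $\pi_j$ carries the measure $P/2$.
- Under the second, $\pi_j=1$ carries $P/2+\tau\nu$ and $\pi_j=0$ carries $P/2-\tau\nu$.

In both cases $\lambda_j\ge x_0$ and $\mathbb E|\lambda_j-n/k|=O(L^{-2})=o(n/k)$. Thus $\sum_j\lambda_j/n\to1$ in probability.

Third, reveal $\pi_j$ whenever $N_j\ge1$, which can only help the estimator. The component $\tau E$ ensures that $m_r(P)\ge\tau e^{-x_0}\eta(1+\eta)^{-r-1}$. By (C.2), the chi-squared divergence between the two priors' data laws for one stratum is

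$$4\tau^2\sum_{r\ge1}\frac{m_r(\nu)^2}{m_r(P)}\le\frac{C\tau}{k\eta^2}=o(1/k).$$

Hence the total variation distance between the full data laws tends to zero.

The prior means of the seroprevalence differ by

$$\Delta=\tau\sum_rm_r(\nu)=\tau\{S+O(Lk^{-1/2})\}\ge\exp\{-(2+o(1))\sqrt{x_0L}\}.$$

Its prior standard deviations are at most $k^{-1/2}=o(\Delta)$. Therefore, under at least one prior, any estimator errs by at least $\Delta/4$ with probability at least $1/2-o(1)$. Discarding the designs with $\sum_j\lambda_j/n$ not close to 1 changes this probability by $o(1)$, which completes the proof. ∎
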